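# Backward-looking under Symmetric Noise: A Sharp Momentum Threshold for Adam to Converge with Every Double Exponential Moving Average

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive optimizers are often given a filtered gradient in place of the raw one. AdmetaR does this with a double exponential moving average (DEMA). Its convergence proofs need a nondecreasing second moment, which the algorithm does not enforce and which its authors suggest may be unnecessary. We determine how far this condition can be dropped under symmetric gradient noise, where the classical counterexamples to Adam do not apply. Within the range $\beta_1^2<\beta_2$ of the original analysis, AdmetaR converges for every DEMA coefficient $\lambda$ if and only if $\beta_1\le\beta_2$.

For $\beta_1\le\beta_2$, we prove that the mean update increases with the true gradient, for every exponentially decaying filter with positive sum and every bounded stationary noise. This gives the rate $O(\log T/\sqrt T)$ with fixed $\beta_1,\beta_2$ and dynamic lookahead, on non-convex problems with independent, bounded, Lipschitz stochastic gradients and symmetric noise. For $\beta_1^2<\beta_2<\lambda\beta_1$ and $\lambda\ne1/2$, we construct a one-dimensional convex problem with bounded i.i.d. symmetric noise on which the loss of AdmetaR tends to infinity with probability arbitrarily close to one. The same optimizer without DEMA converges on that problem.

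## 1 Introduction

Adam (Kingma & Ba, 2015) divides an exponential moving average (EMA) of gradients, with coefficient $\beta_1$, by the square root of an EMA $v_t$ of their squares, with coefficient $\beta_2$. Many later optimizers keep this ratio and change its input. AdmetaR (Chen et al., 2023) passes the gradient through an inner moving average with coefficient $\lambda$, computes both moments from the result, and adds a Lookahead loop (Zhang et al., 2019). The two modifications are called backward-looking and forward-looking.

Chen et al. give a regret bound for $\beta_1^2<\beta_2$ and a non-convex rate of $O(\log T/\sqrt T)$. Both proofs use $v_{t+1}\ge v_t$. Their Remark 4 acknowledges that this need not hold, regards the counterexample of Reddi et al. (2018) as artificial, and suggests that the condition may be removable.

Three approaches to the convergence of Adam-type methods are relevant. The first changes the algorithm to enforce monotonicity, as AMSGrad does (Reddi et al., 2018). The second takes $\beta_2$ close to one, depending on the problem or the horizon (Défossez et al., 2022; Zhang et al., 2022). The third keeps the algorithm and its parameters and restricts the noise. The standard counterexamples use skewed gradients, and under i.i.d. symmetric noise the mean update of Adam has the correct sign (compare Dereich et al., 2025).

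The third approach is the natural way to support Remark 4. However, the argument for Adam flips one noise value independently of the others, and a filter makes successive inputs dependent. Appendix A discusses further related work.

We show that this dependence creates a threshold at $\beta_1=\beta_2$.

- If $\beta_1\le\beta_2$, the mean update is increasing in the true gradient under any bounded stationary noise (Theorem 1). Under symmetric noise and Assumption 1 below, AdmetaR then attains the claimed rate without monotonicity of $v_t$ (Theorem 3). This covers the values $(0.9,0.999)$ used by Chen et al.
- If $\beta_1^2<\beta_2<\beta_1$, every $\lambda>\beta_2/\beta_1$ other than $1/2$ reverses the mean update for some bounded i.i.d. symmetric noise (Theorem 2). AdmetaR then climbs a convex loss, and lookahead does not prevent this (Theorem 4).

To our knowledge, neither the monotonicity under dependent noise nor the failure under i.i.d. symmetric noise was known. The drift results also apply to plain Adam with correlated noise, where the popular choice $\beta_1=\beta_2$ (Orvieto & Gower, 2025) lies exactly on the boundary.

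## 2 Admeta and Its Drift

### 2.1 Background

We minimize $f:\mathbb R^d\to\mathbb R$ without constraints. Vector operations are element-wise. Throughout, $0\le\beta_1<1$, $0<\beta_2<1$, $0<\lambda<1$ and $\epsilon>0$. From stochastic gradients $g_t$, AdmetaR computes

$$I_t=\lambda I_{t-1}+g_t,\qquad h_t=\kappa g_t+\mu I_t,\tag{1}$$

$$m_t=\beta_1m_{t-1}+(1-\beta_1)h_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)h_t^2,\tag{2}$$

with zero initial buffers, $\kappa=10/\lambda-9$ and $\mu=25-10(\lambda+1/\lambda)$.

More generally, a *filter* is an exponentially decaying real sequence $(a_j)_{j\ge0}$ with $A=\sum_ja_j>0$. It replaces (1) by $h_t=\sum_ja_jg_{t-j}$, where $g_t=0$ for $t\le0$. The filter of AdmetaR is

$$a_0=16-10\lambda,\qquad a_j=\mu\lambda^j\quad(j\ge1),\qquad A=\frac{6-\lambda}{1-\lambda}.$$

Here $\mu=0$ only at $\lambda=1/2$, where the filter merely rescales the gradient.

The update direction is

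$$D_t=\frac{m_t}{\sqrt{v_t}+\epsilon}+e_t.\tag{3}$$

The term $e_t$ is any function of $g_1,\dots,g_t$ that decays exponentially in $t$, uniformly over gradient sequences with a given bound. It accounts for bias correction, initialization and RAdam's rectification (Liu et al., 2020); see Remark 1. When rectification is used we assume $\beta_2>3/5$, since otherwise the adaptive branch is never entered.

### 2.2 Backward-looking

With small steps the true gradient changes slowly, so we first hold it fixed. Put

$$w_j=(1-\beta_1)\beta_1^j,\qquad u_j=(1-\beta_2)\beta_2^j.$$

For a bounded scalar history $g_0,g_{-1},\dots$, let $h_t=\sum_ja_jg_{t-j}$ and

$$m=\sum_jw_jh_{-j},\qquad v=\sum_ju_jh_{-j}^2,\qquad \bar h=\sum_ju_jh_{-j},\qquad \Phi(g_0,g_{-1},\dots)=\frac m{\sqrt v+\epsilon}.$$

We write $m_t,v_t,\bar h_t$ for the same quantities at time $t$. Given a bounded stationary noise process $(\xi_t)$, the *drift* at true gradient $c$ is

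$$F(c)=\mathbb E\,\Phi(c+\xi_0,\ c+\xi_{-1},\ \dots).$$

The optimizer moves downhill on average when $cF(c)>0$. We call the noise *symmetric* if the processes $(\xi_t)$ and $(-\xi_t)$ have the same law.

**Theorem 1 (Monotone drift).** *Let $\beta_1\le\beta_2$. For every filter and every bounded stationary noise, $F$ is continuously differentiable and*

$$F'(c)\ \ge\ A\,\mathbb E\left[\frac{\epsilon}{(\sqrt v+\epsilon)^2}+\frac{v-\bar h^2}{2\sqrt v\,(\sqrt v+\epsilon)^2}\right]>0.\tag{4}$$

*The second fraction is nonnegative and is read as zero when $v=0$. The drift has a unique zero $b$, and $b=0$ if the noise is symmetric.*

The proof uses no independence. The only term of $F'$ with an uncertain sign is a multiple of $\beta_2-\beta_1$, and stationarity determines the sign of its mean.

**Theorem 2 (Reversed drift).** *Use the filter of AdmetaR, with $\beta_1^2<\beta_2<\lambda\beta_1$ and $\lambda\ne1/2$. There are $q\in(0,1)$, $c>0$ and $\epsilon_0>0$ with the following property. If the $\xi_t$ are i.i.d., equal to zero with probability $q$ and uniform on $[-1,1]$ otherwise, then $F(c)<0$ for all $\epsilon\in(0,\epsilon_0]$.*

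For example, the theorem applies to $(\beta_1,\beta_2,\lambda)=(0.9,0.85,0.95)$.

To see the mechanism, consider a quiet period after a noise spike. The filtered signal decays like $\lambda^j$. Adding a small constant to the gradient changes $m/\sqrt v$ at the rate $A(1-m\bar h/v)/\sqrt v$, and during the decay

$$\frac{m\bar h}{v}\ \longrightarrow\ \frac{(1-\beta_1)(\lambda^2-\beta_2)}{(\lambda-\beta_1)(\lambda-\beta_2)}=1+\frac{(1-\lambda)(\lambda\beta_1-\beta_2)}{(\lambda-\beta_1)(\lambda-\beta_2)}>1.\tag{5}$$

The response therefore has the wrong sign, whatever the sign of the spike. Long quiet periods are rare, but the factor $1/\sqrt v$ gives them a large weight. The proof chooses $q$ so that they dominate.

### 2.3 Forward-looking

Fix a period $k\ge1$ and blocks $\mathcal B_n=\{nk+1,\dots,(n+1)k\}$. The slow weights are $\phi_n=\theta_{nk+1}$. Inside a block, the fast weights follow $\theta_{t+1}=\theta_t-\alpha_tD_t$. At its last step they are synchronized to

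$$\phi_{n+1}=\phi_n-\eta_n\sum_{t\in\mathcal B_n}\alpha_tD_t.\tag{6}$$

The moment buffers are not reset. We allow any deterministic nonincreasing sequence $\eta_n$ with a positive limit $\eta_\infty$. This includes both dynamic schedules of Chen et al., constant Lookahead, and no Lookahead.

### 2.4 Convergence and Divergence of AdmetaR

**Assumption 1.** The gradients are $g_t=G(\theta_t,\omega_t)$ with i.i.d. samples $\omega_t$. The oracle $G$ is bounded, is $L$-Lipschitz in $\theta$ for every $\omega$, and satisfies $\mathbb E\,G(\theta,\omega)=\nabla f(\theta)$.

**Theorem 3 (Convergence for non-convex optimization).** *Let $\beta_1\le\beta_2$ and $\alpha_t=\alpha/\sqrt t$, and use any filter. Suppose Assumption 1 holds, together with one of the following.*

- *(S) For every $\theta$, each coordinate of $G(\theta,\omega)-\nabla f(\theta)$ has a symmetric law. Set $b=0$.*
- *(A) The noise $G(\theta,\omega)-\nabla f(\theta)$ does not depend on $\theta$. Let $b_i$ be the zero of the drift for its $i$-th coordinate.*

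*If $f(\theta)-\langle b,\theta\rangle$ is bounded below, then there are constants $Q_1,Q_2$ such that, for all $T$,*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)-b\|^2\le\frac{Q_1+Q_2\log T}{\sqrt T}.$$

Case (S) is the rate of Chen et al., with no condition on $v_t$ and with lookahead included. Case (A) identifies the effect of skewed additive noise: the optimizer finds stationary points of a linearly tilted loss.

**Theorem 4 (Divergence for convex optimization).** *Use the filter of AdmetaR, with $\beta_1^2<\beta_2<\lambda\beta_1$ and $\lambda\ne1/2$. Fix any $\epsilon>0$, any $\delta\in(0,1)$, and any positive nonincreasing step sizes with $\sum_t\alpha_t=\infty$. There are a convex $f:\mathbb R\to[0,\infty)$ with a unique minimizer, an oracle satisfying Assumption 1, (S) and (A), a constant $c>0$ and a starting point such that*

$$\Pr\big(f'(\theta_t)=c\text{ for all }t,\ \text{ and }f(\theta_t)\to\infty\big)\ge1-\delta.$$

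**Corollary 5 (The threshold).** *Let $\beta_1^2<\beta_2$. The following are equivalent.*

1. *$\beta_1\le\beta_2$.*
2. *For every $\lambda$ and every lower-bounded problem satisfying Assumption 1 and (S), AdmetaR with $\alpha_t=\alpha/\sqrt t$ has $\min_{t\le T}\mathbb E\|\nabla f(\theta_t)\|^2\to0$.*
3. *For every bounded symmetric stationary noise, the drift of plain Adam satisfies $cF(c)>0$ for all $c\ne0$.*

*Proof.* Theorems 3 and 1 show that statement 1 implies statements 2 and 3. If $\beta_1>\beta_2$, choose $\lambda\in(\max\{\beta_2/\beta_1,1/2\},1)$. Theorem 4 then contradicts statement 2. The drift of AdmetaR at $c$ equals the drift of plain Adam at $Ac$ under the symmetric stationary noise $\sum_ja_j\xi_{t-j}$. Hence Theorem 2, rescaled as in Remark 2, contradicts statement 3. ∎

## 3 Ablation Study

We remove one component at a time to identify its role.

**Without DEMA.** Take $h_t=g_t$ and i.i.d. symmetric noise. The $j$-th term of $F(c)$ is $w_j\,\mathbb E\,\varphi_R(c+\xi_{-j})$, where

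$$\varphi_R(x)=\frac{x}{\sqrt{R+u_jx^2}+\epsilon}$$

and $R=\sum_{i\ne j}u_i(c+\xi_{-i})^2$ is independent of $\xi_{-j}$. The function $\varphi_R$ is odd, so $\mathbb E\,\varphi_R(\xi_{-j})=0$. Its derivative is at least $\epsilon/(H+\epsilon)^2$ on the relevant range, where $H$ bounds $|c|+|\xi|$. Therefore

$$cF(c)\ge\frac{\epsilon c^2}{(H+\epsilon)^2}$$

for all $\beta_1,\beta_2$. We do not claim this symmetry argument as new. By Remark 3, it gives the rate of Theorem 3 on the instance of Theorem 4, with $\alpha_t=\alpha/\sqrt t$. The divergence is therefore caused by the filter.

**Without lookahead.** Theorems 3 and 4 both allow $\eta_n=1$. Forward-looking does not move the threshold.

**Without filtering the second moment.** Suppose $v_t$ averages $g_t^2$ in place of $h_t^2$. Take $\beta_1=0$, no rectification, and i.i.d. random signs as noise. At $c=0$ we have $v=1$, and differentiation gives

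$$F'(0)=\frac{A}{1+\epsilon}-\frac{(1-\beta_2)\sum_ja_j\beta_2^j}{(1+\epsilon)^2}.$$

For $\lambda=0.1$ and $\beta_2=0.3$, the numerators are $6.55\ldots$ and $8.85\ldots$. Thus $F'(0)<0$ for small $\epsilon$, although $\beta_1\le\beta_2$. Theorem 1 depends on AdmetaR's choice to compute both moments from the same signal.

## 4 Conclusion

Under symmetric noise and Assumption 1, the monotonicity condition in the non-convex analysis of AdmetaR can be removed when $\beta_1\le\beta_2$. It cannot be removed for all $\lambda$ at any other point of the range $\beta_1^2<\beta_2$. The obstruction is the exponential tail of the backward-looking filter.

## 5 Limitation

The threshold is sharp for convergence with *every* $\lambda$. For a fixed $\lambda$, we do not settle the region $\lambda\beta_1\le\beta_2<\beta_1$, and we do not treat $\beta_2\le\beta_1^2$. The constants in Theorem 3 depend on the problem, the dimension and all hyperparameters, including $\epsilon$. The gradient $c$ in Theorem 2 may be very small compared with the noise, so we make no claim that the failure is common in practice. Our results do not concern adversarial regret.

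# Appendix

## A Related Work

**Monotone second moments.** The proofs of Chen et al. (2023) follow Reddi et al. (2018), Chen et al. (2019) and Alacaoglu et al. (2020). Those analyses apply to AMSGrad, which enforces monotonicity by a running maximum.

**Unmodified Adam.** Défossez et al. (2022) and Zhang et al. (2022) obtain guarantees by taking $\beta_2$ large. The inequality $\beta_1<\beta_2$ already appears in the former as a technical assumption. The stochastic counterexamples of Reddi et al. (2018) and Heilman & Mohanty (2026) use asymmetric gradient distributions.

**Mean dynamics.** Our drift is the filtered, one-coordinate form of the Adam vector field of Dereich & Jentzen (2024). The closest result is that of Dereich et al. (2025), who connect convergence to the minimizer of a quadratic problem with symmetry of its i.i.d. data. The passage from drift to iterates in Appendix B.3 is an averaging argument of a standard kind (Benveniste et al., 1990).

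**Equal momentum parameters.** Fernández-Hernández et al. (2026) show that Adam's first-order response to a changing gradient scale vanishes when $\beta_1=\beta_2$. Equation (5) expresses a related effect. Our contribution here is to turn it into a reversal of the stationary mean, and to exclude every such reversal on the other side of the threshold.

**Other filters.** Grokfast (Lee et al., 2024) also adds a multiple of an EMA to the gradient before the optimizer is applied. Theorems 1 and 3 cover this filter. So do Theorems 2 and 4, whose proofs use only $A>0$, $a_0\ne0$, and $a_j=\mu\lambda^j$ for $j\ge1$ with $\mu\ne0$.

## B Proof of Convergence and Divergence

### B.1 Remarks and Preparations

Constants $C<\infty$ and $\varrho\in(0,1)$ may increase from line to line. They never depend on time or lag indices.

**Remark 1.** With bounded gradients, the following change $m_t$, $v_t$ or their prefactors by exponentially small amounts: bias correction, nonzero initial buffers, finitely many skipped updates of $v_t$, and the term $\lambda^tg_1$ that Chen et al. add to $h_t$. For $\beta_2>3/5$, RAdam uses its adaptive branch after finitely many steps, and its rectifier tends to one exponentially fast. Since $\epsilon>0$ and $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$, all these effects fit into $e_t$ in (3).

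**Remark 2.** Multiplying all gradients and $\epsilon$ by the same positive number leaves $\Phi$ unchanged. Theorem 2 therefore gives a reversed drift for every $\epsilon>0$, after rescaling $c$ and the noise.

**Remark 3.** The proof of Theorem 3 uses the momentum parameters only through $\beta_1^2<\beta_2$ and inequality (10) below.

**Lemma B.1 (Regularity).** *Let $\beta_1^2<\beta_2$ and $P=(\sum_jw_j^2/u_j)^{1/2}<\infty$. Then $|m|\le P\sqrt v$ and $|\bar h|\le\sqrt v$. The function $\Phi$ is continuously differentiable on bounded sequences $x=(x_0,x_1,\dots)$, and*

$$|\Phi(x)-\Phi(x')|\le C\sum_j\varrho^j|x_j-x'_j|,$$

$$|\partial_j\Phi(x)|\le C\varrho^j,\qquad|\partial_j\Phi(x)-\partial_j\Phi(x')|\le C\varrho^j\|x-x'\|_\infty.$$

*Proof.* The first two bounds follow from Cauchy–Schwarz.

Put $y=(\sqrt{u_i}\,h_{-i})_{i\ge0}$ and $p=(w_i/\sqrt{u_i})_{i\ge0}$, both in $\ell_2$. Then $\Phi=\langle p,N(y)\rangle$, where $N(y)=y/(\|y\|+\epsilon)$. Also $y=\sum_jx_jE_j$, where $E_j=(\sqrt{u_i}\,a_{j-i}\mathbf 1_{i\le j})_i$ satisfies $\|E_j\|\le C\varrho^j$.

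The derivative of $N$ is

$$N'(y)=\frac{\mathrm{Id}}{\|y\|+\epsilon}-\frac{y\otimes y}{\|y\|(\|y\|+\epsilon)^2},\qquad N'(0)=\frac{\mathrm{Id}}{\epsilon}.$$

It is continuous and has norm at most $1/\epsilon$. Away from the origin, its own derivative has norm at most $6/\epsilon^2$. Thus $N'$ is Lipschitz, and the claims follow from the chain rule. ∎

### B.2 Monotonicity of the Drift

*Proof of Theorem 1.* Note that $\beta_1\le\beta_2$ implies $\beta_1^2<\beta_2$. By Lemma B.1, $F$ is continuously differentiable and we may differentiate under the expectation. We have $\partial_cm=A$ and $\partial_cv=2A\bar h$. Define

$$\ell(v)=\frac1{\sqrt v\,(\sqrt v+\epsilon)^2}\quad(v>0),\qquad\ell(0)=0.$$

Then

$$\frac{F'(c)}A=\mathbb E\left[\frac{\epsilon}{(\sqrt v+\epsilon)^2}+\ell(v)\,(v-m\bar h)\right].\tag{7}$$

Let $\tilde v=\sum_jw_jh_{-j}^2$. Jensen's inequality gives $2m\bar h\le m^2+\bar h^2\le\tilde v+\bar h^2$. Hence

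$$v-m\bar h\ge\tfrac12(v-\bar h^2)+\tfrac12(v-\tilde v).$$

Since $0\le\tilde v\le\frac{1-\beta_1}{1-\beta_2}v$, each term remains bounded after multiplication by $\ell(v)$. To obtain (4), it suffices to prove $\mathbb E[\ell(v)(v-\tilde v)]\ge0$.

Substitute $h_{-j}^2=(v_{-j}-\beta_2v_{-j-1})/(1-\beta_2)$ into $\tilde v$ and collect terms:

$$v-\tilde v=\frac{\beta_2-\beta_1}{1-\beta_2}\,(\bar v-v),\qquad\bar v=\sum_{j\ge0}w_jv_{-1-j}.\tag{8}$$

The function $\Lambda(x)=-2/(\sqrt x+\epsilon)$ is bounded and concave, and $\Lambda'=\ell$ on $(0,\infty)$. Using concavity twice,

$$\ell(v)(\bar v-v)\ \ge\ \Lambda(\bar v)-\Lambda(v)\ \ge\ \sum_jw_j\Lambda(v_{-1-j})-\Lambda(v).$$

This also holds when $v=0$, because all earlier $v_{-j}$ then vanish. By stationarity, the right side has mean zero. Multiplying by the nonnegative factor in (8) proves (4).

For large $|c|$, every $h_t$ has the sign of $c$, and so does $F(c)$. Hence $F$ has exactly one zero. Finally, $\Phi$ is odd, so symmetric noise gives $F(0)=0$. ∎

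### B.3 Convergence Analysis for Non-convex Optimization

Write $\tilde f=f-\langle b,\cdot\rangle$. Its gradient is bounded and $L$-Lipschitz. Extend the samples $\omega_t$ to all integer $t$, and put $\theta_t=\theta_1$ for $t\le0$. Let $F_{\theta,i}$ be the drift for i.i.d. noise distributed as $G_i(\theta,\omega)-\partial_if(\theta)$, and define

$$\bar J(\theta)=\sum_i\partial_i\tilde f(\theta)\,F_{\theta,i}(\partial_if(\theta)).$$

**Lemma B.2 (Averaging).** *Under Assumption 1, with $\beta_1^2<\beta_2$ and $\alpha_t=\alpha/\sqrt t$,*

$$\big|\mathbb E\langle\nabla\tilde f(\theta_t),D_t\rangle-\mathbb E\bar J(\theta_t)\big|\le C\alpha_t.$$

*Proof.*

• *Movement of the iterates.* The directions $D_t$ are bounded, and step sizes within a block differ by a factor of at most $\sqrt k$. Thus $\|\theta_{t+1}-\theta_t\|\le C\alpha_t$, including at synchronization. Since $\alpha_{t-i}\le\sqrt{i+1}\,\alpha_t$ for $i<t$,

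$$\|\theta_t-\theta_{t-j}\|\le Cj^{3/2}\alpha_t\qquad(j\ge0).\tag{9}$$

• *Freezing the parameter.* Let $(\omega'_s)$ be an independent copy of the samples. For fixed $t$, define

$$J_j(\theta)=\sum_i\partial_i\tilde f(\theta)\,\Phi\big(G_i(\theta,\omega'_t),\dots,G_i(\theta,\omega'_{t-j+1}),\ G_i(\theta,\omega_{t-j}),G_i(\theta,\omega_{t-j-1}),\dots\big).$$

So $J_0$ uses only the original samples, and the uniform limit $J_\infty$ uses only the copies. Lemma B.1, (3) and (9) give

$$\big|\langle\nabla\tilde f(\theta_t),D_t\rangle-J_0(\theta_t)\big|\le C\sum_{j<t}\varrho^j\|\theta_t-\theta_{t-j}\|+C\varrho^t\le C\alpha_t.$$

• *Replacing the samples.* Put $\Delta_j=J_j-J_{j+1}$. Exchanging $\omega_{t-j}$ and $\omega'_{t-j}$ changes the sign of $\Delta_j$ and leaves $\theta_{t-j}$ unchanged. Hence $\mathbb E\Delta_j(\theta_{t-j})=0$.

The $i$-th summand of $\Delta_j(\theta)$ equals

$$\partial_i\tilde f(\theta)\,\big[G_i(\theta,\omega_{t-j})-G_i(\theta,\omega'_{t-j})\big]\int_0^1\partial_j\Phi(x(\theta,r))\,dr,$$

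where $x(\theta,r)$ interpolates linearly between the two histories. The first two factors are bounded and Lipschitz in $\theta$. By Lemma B.1, the integral has size and Lipschitz constant at most $C\varrho^j$. Therefore $\Delta_j$ is $C\varrho^j$-Lipschitz, and (9) gives

$$|\mathbb EJ_0(\theta_t)-\mathbb EJ_\infty(\theta_t)|\le\sum_j\mathbb E|\Delta_j(\theta_t)-\Delta_j(\theta_{t-j})|\le C\alpha_t\sum_j\varrho^jj^{3/2}\le C\alpha_t.$$

The copies are independent of $\theta_t$, so $\mathbb EJ_\infty(\theta_t)=\mathbb E\bar J(\theta_t)$. ∎

*Proof of Theorem 3.* In both cases (S) and (A), we have $F_{\theta,i}(b_i)=0$ for all $\theta$ and $i$. For $c$ between $b_i$ and $\partial_if(\theta)$, the filtered signal is bounded by a constant $H$ independent of $\theta$. Theorem 1 gives $F'_{\theta,i}\ge\sigma:=A\epsilon/(H+\epsilon)^2$ on this interval. Consequently,

$$\bar J(\theta)\ge\sigma\|\nabla\tilde f(\theta)\|^2.\tag{10}$$

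Apply smoothness to (6), and use $\|\theta_t-\phi_n\|\le C\alpha_t$ for $t\in\mathcal B_n$:

$$\tilde f(\phi_{n+1})\le\tilde f(\phi_n)-\eta_n\sum_{t\in\mathcal B_n}\alpha_t\langle\nabla\tilde f(\theta_t),D_t\rangle+C\sum_{t\in\mathcal B_n}\alpha_t^2.$$

Take expectations, use Lemma B.2 and (10), and sum over the blocks meeting $\{1,\dots,T\}$:

$$\sigma\eta_\infty\sum_{t=1}^T\alpha_t\,\mathbb E\|\nabla\tilde f(\theta_t)\|^2\le\tilde f(\theta_1)-\inf\tilde f+C\sum_{t=1}^{T+k}\alpha_t^2.$$

The right side is $O(1+\log T)$, and $\alpha_t\ge\alpha/\sqrt T$ for $t\le T$. This proves the theorem. ∎

### B.4 Reversal of the Drift

*Proof of Theorem 2.* The assumptions imply $\beta_1<\lambda$ and $\beta_2<\lambda^2$. Let $F_0$ be the drift with $\epsilon=0$, using $0/0=0$. We show that a weighted integral of $F_0$ over positive gradients is negative.

In this proof, $m,\bar h,v$ and $s=\sqrt v$ are computed from the noise alone. We have $s>0$ almost surely, because some past noise value is nonzero and $h$ has a density at that time.

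• *An integral formula.* Put $y=Ac$. By symmetry of the noise,

$$F_0(c)=\mathbb E\,\frac{m+y}{\sqrt{v+2y\bar h+y^2}}=\mathbb E\,\psi\Big(\frac ys;\frac ms,\frac{\bar h}s\Big),$$

where

$$\psi(r;x,z)=\frac12\left[\frac{r+x}{\sqrt{1+2rz+r^2}}+\frac{r-x}{\sqrt{1-2rz+r^2}}\right].$$

Lemma B.1, applied to shifted histories, shows that $(m/s,\bar h/s)$ lies in the compact set

$$\mathcal S=\big\{(x,z):|z|\le1,\ \ |r+x|\le P\sqrt{1+2rz+r^2}\text{ for all }r\in\mathbb R\big\}.$$

Both $\mathcal S$ and $\psi$ are invariant under $(x,z)\mapsto(-x,-z)$. On $\mathcal S$ we have $|\psi|\le P$. Taylor's theorem gives $|\psi-(1-xz)r|\le Cr^2$ for $0\le r\le1/2$. Hence, for $\tau\in[1/2,1)$,

$$\Omega_\tau(x,z):=\int_0^\infty r^{-1-\tau}\psi(r;x,z)\,dr=\frac{2^{\tau-1}}{1-\tau}(1-xz)+O(1),\tag{11}$$

uniformly in $\tau$ and $(x,z)\in\mathcal S$. For $r\ne1$, the function $\psi$ is continuous in $(x,z)$. Dominated convergence therefore makes $\Omega_\tau$ continuous on $\mathcal S$.

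Whenever $\mathbb Es^{-\tau}<\infty$, Fubini's theorem gives

$$\int_0^\infty y^{-1-\tau}F_0(y/A)\,dy=\mathbb E\big[s^{-\tau}\,\Omega_\tau(m/s,\bar h/s)\big].\tag{12}$$

• *The decay after a spike.* The most recent nonzero noise value is $j$ steps old with probability $(1-q)q^j$. Condition on this event and move that time to zero. The resulting history is the restriction to times $t\le j$ of the following law:

- $\xi_t$ has the original i.i.d. law for $t<0$;
- $\xi_0$ is independent of these and uniform on $[-1,1]$;
- $\xi_t=0$ for $t>0$.

Write $\mathbb E'$ for expectation under this law. Let $Y=\sum_{i\ge0}\lambda^i\xi_{-i}$. Then $|Y|\le1/(1-\lambda)$, and $Y$ has a density bounded by $1/2$. For $j\ge1$ we have $h_j=\mu Y\lambda^j$, where $\mu\neq0$. Summing the geometric series in (2) gives

$$\lambda^{-j}m_j\to\mu YM_1,\qquad\lambda^{-j}\bar h_j\to\mu YM_2,\qquad\lambda^{-2j}v_j\to\mu^2Y^2M_3,$$

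with

$$M_1=\frac{(1-\beta_1)\lambda}{\lambda-\beta_1},\qquad M_2=\frac{(1-\beta_2)\lambda}{\lambda-\beta_2},\qquad M_3=\frac{(1-\beta_2)\lambda^2}{\lambda^2-\beta_2}.$$

The convergence is uniform over all histories, since the buffers at time zero are bounded by a constant independent of $q$.

If $Y\ne0$, the pair $(m_j/s_j,\bar h_j/s_j)$ converges, up to a common sign, to

$$(x_*,z_*)=(M_1,M_2)/\sqrt{M_3}\in\mathcal S.$$

The product $x_*z_*$ is the limit in (5), so $x_*z_*>1$. By (11), we can fix $\tau<1$, independently of $q$, such that $\Omega_\tau(x_*,z_*)<0$.

• *Bounds uniform in $q$.* Define

$$Z_j=\lambda^{\tau j}s_j^{-\tau}\,\Omega_\tau(m_j/s_j,\bar h_j/s_j).$$

Since $s_j\ge\sqrt{1-\beta_2}\,|h_j|$, we have $\lambda^{\tau j}s_j^{-\tau}\le C|Y|^{-\tau}$ for $j\ge1$. Also $s_0^{-\tau}\le C|h_0|^{-\tau}$, and $h_0$ has a density bounded by $1/(2|a_0|)$. As $\tau<1$, it follows that

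$$\mathbb E'[\lambda^{\tau j}s_j^{-\tau}]\le C,\qquad\mathbb E'|Z_j|\le C\qquad\text{for all }j\text{ and }q.\tag{13}$$

For each $\zeta>0$, the variables $Z_j$ converge uniformly on $\{|Y|\ge\zeta\}$ to

$$Z_\infty=\big(|\mu Y|\sqrt{M_3}\big)^{-\tau}\,\Omega_\tau(x_*,z_*).$$

The complementary event contributes at most $C\zeta^{1-\tau}$ to $\mathbb E'|Z_j-Z_\infty|$ for $j\ge1$. Thus $\mathbb E'|Z_j-Z_\infty|\to0$ uniformly in $q$.

Since $|Y|\le1/(1-\lambda)$, the limit $Z_\infty$ is bounded above by a negative constant. There are therefore $j_0$ and $K>0$, independent of $q$, such that $\mathbb E'Z_j\le-K$ for all $j\ge j_0$.

• *Choice of $q$.* Set $q=\nu\lambda^\tau$ with $\nu\in(0,1)$. By (13), $\mathbb Es^{-\tau}\le C\sum_j\nu^j<\infty$, so (12) applies. Its right side equals

$$(1-q)\sum_{j\ge0}\nu^j\,\mathbb E'Z_j\le(1-q)\left(Cj_0-\frac{K\nu^{j_0}}{1-\nu}\right).$$

This is negative for $\nu$ close enough to one. Hence $F_0(c)<0$ for some $c>0$.

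As $\epsilon\downarrow0$, the function $\Phi$ converges pointwise to its value at $\epsilon=0$ and stays bounded by $P$. Dominated convergence gives $F(c)<0$ for all sufficiently small $\epsilon$. ∎

### B.5 Divergence Analysis for Convex Optimization

*Proof of Theorem 4.* By Theorem 2 and Remark 2, choose bounded i.i.d. symmetric noise and $c>0$ with $F(c)<0$ at the given $\epsilon$. Let

$$f(\theta)=\begin{cases}c\,\theta^2/2,&|\theta|\le1,\\ c\,(|\theta|-1/2),&|\theta|>1,\end{cases}\qquad g_t=f'(\theta_t)+\xi_t.$$

This problem satisfies Assumption 1, (S) and (A).

First consider an auxiliary run with $g_t=c+\xi_t$ at every step. By (3) and Lemma B.1,

$$D_t=\Phi(c+\xi_t,c+\xi_{t-1},\dots)+O(\varrho^t).$$

The first term is a bounded stationary ergodic sequence. The ergodic theorem gives $S_t/t\to F(c)$ almost surely, where $S_t=\sum_{r\le t}D_r$. Hence $S_t\le tF(c)/2+R$ for all $t$, with an almost surely finite random variable $R$.

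For $t\in\mathcal B_n$, put $\pi_t=\eta_n\alpha_t$. These weights are nonincreasing and have infinite sum. Summation by parts gives

$$\sum_{t=1}^T\pi_tD_t=\sum_{t<T}(\pi_t-\pi_{t+1})S_t+\pi_TS_T\le\frac{F(c)}2\sum_{t=1}^T\pi_t+R\pi_1\ \longrightarrow\ -\infty.$$

By (6), the slow weights tend to $+\infty$. The fast weights stay within a bounded distance of them, so $\theta_t\to+\infty$ almost surely.

In particular, $\inf_t(\theta_t-\theta_1)$ is almost surely finite, and its law in the auxiliary run does not depend on $\theta_1$. Choose $\theta_1$ so large that, with probability at least $1-\delta$, the auxiliary run stays in $[1,\infty)$ forever. On that event it coincides with the actual run, because $f'=c$ on $[1,\infty)$. Thus $f'(\theta_t)=c$ for every $t$, and $f(\theta_t)\to\infty$. ∎
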